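\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bfseries Matrix completion with random singular vectors under oblivious heavy-tailed noise:\\ a phase transition at $4/3$ moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the completion of a $d\times d$ matrix of rank $r$ from $n$ uniformly sampled entries. The noise has mean zero and a bounded $\alpha$-th moment, $1<\alpha\le2$, and its law may be asymmetric and different in every entry. Li, Tang and Zhang (arXiv:2112.04358) obtained the rate $\sqrt r\,(d\log d/n)^{\beta}$, where $\beta=1-1/\alpha$, and suggested that it is sharp. We determine how far it can be improved when the singular vectors are uniformly random and the noise laws are chosen without seeing them. If $d$ and $n/d$ exceed a constant multiple of $r+\log d$, the optimal Frobenius error, in the worst case over the noise laws and over singular values of bounded Euclidean norm, is
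$$\sqrt{rd/n}+(r^2/n)^{\beta}+\sqrt{r/d}\,(d^2/n)^{\beta}$$
up to a factor $n^{o(1)}$. For $\alpha\ge4/3$ and $n\le d^{2-\epsilon}$, the Gaussian rate $\sqrt{rd/n}$ is attained up to a constant depending on $\epsilon$, and $4/3$ is the smallest moment for which this holds for every $\epsilon$. The estimator hides the unknown matrix among synthetic copies. It is not computationally efficient.
\end{abstract}

\section{\textbf{Introduction}}
Noise with infinite variance usually slows estimation down. If only a moment of order $\alpha\in(1,2)$ is bounded, the optimal rate for a mean is $n^{-\beta}$ with $\beta=1-1/\alpha$; see Bubeck et al. (2013)\cite{BCL} and Devroye et al. (2016)\cite{DLLO}. Sun et al. (2020)\cite{SZF} found the same transition at $\alpha=2$ in linear regression. Recently, Tajdini et al. (2026)\cite{TLSJ} proved that $(p/n)^\beta$ is the minimax rate for $p$ covariates with finite fourth moments, above a sample size threshold.

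For the completion of a $d\times d$ matrix of rank $r$, the benchmark under Gaussian noise is $\sqrt{rd/n}$ (Negahban and Wainwright (2012)\cite{NW}). Fan et al. (2021)\cite{FWZ} reached it up to a logarithm with slightly more than two moments. Minsker (2018)\cite{Min} and Wang and Fan (2022)\cite{WF} treated finite variance, and Liu and Weng (2024)\cite{LW} removed the logarithm under further conditions. For symmetric noise, robust losses are unbiased and can dispense with moments, as in Elsener and van de Geer (2018)\cite{EG} and d'Orsi et al. (2021)\cite{dO}. Without symmetry or a variance, Li et al. (2021)\cite{LTZ} proved the rate $\sqrt r\,(d\log d/n)^{\beta}$ for a truncation estimator. They expected this rate to be sharp and left the question open.

The experiment of Li et al. (2021)\cite{LTZ} has a feature that their theorem does not use: the singular vectors are uniformly random, and the noise is generated independently of them. Random singular vectors are a standard model in matrix completion (Cand\`es and Recht (2009)\cite{CR}) and in matrix denoising (Benaych-Georges and Nadakuditi (2012)\cite{BN}). In contrast, the usual lower bounds for heavy tails tailor the noise to the parameter. This leads to the following question.

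\emph{What does infinite variance cost when the noise laws are arbitrary but oblivious to the singular vectors?}

We give upper and lower bounds that agree up to a power of $\log n$ for $\alpha\ne4/3$, and up to $\exp(C\sqrt{\log n})$ for $\alpha=4/3$. They hold for rectangular matrices, with unknown singular values and no condition number assumption, under the size condition (\ref{size}) below. For square matrices with $n\le d^{2-\epsilon}$, infinite variance costs only a constant factor as long as $\alpha\ge4/3$. For example, with $\alpha=3/2$ and fixed rank, the rate improves from $(d\log d/n)^{1/3}$ to $(d/n)^{1/2}$. To our knowledge, no earlier result attains the Gaussian rate for asymmetric, entry-dependent noise without a variance.

The estimator adds many independent copies of the random signal to the data and estimates their sum. The true matrix is exchangeable with the copies, so it bears only its share of the error, including the bias caused by truncation. The copies are then withdrawn in stages. Embedding one instance among synthetic ones is familiar from direct sum arguments in communication complexity (Bar-Yossef et al. (2004)\cite{BJKS}), and artificial exchangeable variables underlie the knockoff filter (Barber and Cand\`es (2015)\cite{BC}). In the lower bound, the noise imitates a second copy of the signal, like a jammer of a symmetrizable channel (Csisz\'ar and Narayan (1988)\cite{CN}).

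Section \ref{main} gives the estimator and the two bounds. Section \ref{example} evaluates them for the design used by Li et al. (2021)\cite{LTZ}, and Section \ref{conc} concludes. The proofs are in Appendix A.

\subsection*{\textbf{Notation}}
Throughout, $\alpha\in(1,2]$, $\beta=1-1/\alpha$, $D=d_1\vee d_2$ and $m=d_1\wedge d_2$. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Frobenius and operator norms. Distances between matrices are in Frobenius norm. For subspaces $\cU\subset\R^{d_1}$ and $\cV\subset\R^{d_2}$, the space $\cU\otimes\cV$ consists of the matrices with columns in $\cU$ and rows in $\cV$. The pair $(\cU,\cV)$ has dimension $q$ if both subspaces do. The function $\psi_\tau(x)=\operatorname{sign}(x)(|x|\wedge\tau)$ acts entrywise on matrices, and $\ell_\tau(x)=\int_0^x\psi_\tau$ is the Huber loss. The positive constants $c,C$ are absolute unless a subscript shows a parameter, and may change from line to line.

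\section{\textbf{Matrix completion under oblivious noise}}\label{main}
We observe
\begin{equation}\label{model}
y_i=\langle X_i,\Theta^\star\rangle+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the pairs $(X_i,\varepsilon_i)$ are i.i.d. and $X_i$ is uniform on $\{\sqrt{d_1d_2}\,e_je_k^T:j\le d_1,\ k\le d_2\}$. Thus $\E\langle X_i,A\rangle^2=\|A\|_F^2$ for every fixed $A$.

\begin{assumption}\label{noise}
Given that $X_i$ selects the entry $(j,k)$, the noise $\varepsilon_i$ has law $F_{jk}$. The array $F=(F_{jk})$ is deterministic and unknown, with $\int x\,dF_{jk}=0$ and $\int|x|^\alpha dF_{jk}\le1$.
\end{assumption}

Up to scale, this is the noise condition of \cite{LTZ}. Indeed, their bound $\E[\E(|\varepsilon|^\alpha|X)^{\log D}]\le M$ forces every conditional moment to be at most $e^2M^{1/\log D}$.

\begin{assumption}\label{signal}
$\Theta^\star=U\operatorname{diag}(\lambda)V^T$, where $\lambda\in\R^r$ is deterministic and unknown with $\|\lambda\|_2\le1$. The matrices $U\in\R^{d_1\times r}$ and $V\in\R^{d_2\times r}$ are uniformly distributed among those with orthonormal columns. They are either independent or equal (the symmetric case), and we know which. The pair $(U,V)$ is independent of $\{(X_i,\varepsilon_i)\}_{i\le n}$.
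\end{assumption}

All probabilities include the draw of $(U,V)$. For a large absolute constant $C_0$, we assume
\begin{equation}\label{size}
\min\{m,\ n/D\}\ge C_0(r+\log D).
\end{equation}
The rate that we identify is
\begin{equation}\label{rate}
\rho=\sqrt{\frac{rD}{n}}+\left(\frac{r^2}{n}\right)^{\beta}+\sqrt{\frac rm}\left(\frac{d_1d_2}{n}\right)^{\beta}.
\end{equation}
The third term is at most the first when $n\le d_1d_2$.

\subsection{\textbf{Estimation with synthetic copies}}\label{est}
We need subspaces whose vectors are spread out. Fix a small absolute constant $\eta$, specified in Lemma \ref{random}. Let $\Omega$ be a set of entries with an associated sampling rate $p\in(0,1]$. For $J\subset\Omega$, put
$$\langle A,B\rangle_J=p^{-1}\sum_{(j,k)\in J}A_{jk}B_{jk},\qquad \|A\|_J^2=\langle A,A\rangle_J.$$
Call $J$ \emph{column-thin} if it has at most $\eta pd_1$ elements in each column, \emph{row-thin} if it has at most $\eta pd_2$ in each row, and \emph{thin} if both hold. A pair $(\cU,\cV)$ is \emph{$\Omega$-regular} if
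\begin{equation}\label{reg}
\tfrac12\|A\|_F^2\le\|A\|_\Omega^2\le2\|A\|_F^2\qquad\text{and}\qquad\|A\|_J\le\tfrac1{100}\|A\|_F
\end{equation}
whenever $A$ has its columns in $\cU$ and $J\subset\Omega$ is column-thin, and also whenever $A$ has its rows in $\cV$ and $J\subset\Omega$ is row-thin. When $\Omega$ contains all entries and $p=1$, we simply say \emph{regular}. This is a variant of the regular subspaces of Kelner et al. (2023)\cite{KLLST}.

Suppose first that $\lambda$ is known. Let $T_0$ be the largest power of two with $rT_0\le c_0\min\{m,n/D\}$, where $c_0$ is a small absolute constant. Fix powers of two $T_0>T_1>\dots>T_L=1$. Put $\Theta_1=\Theta^\star$, draw independent copies $\Theta_2,\dots,\Theta_{T_0}$ from its law, and define
$$S_l=\Theta_1+\dots+\Theta_{T_l}.$$
Take disjoint batches of $n_l=\lfloor2^{-l-2}n\rfloor$ observations, $0\le l\le L$. In batch $l$, add the known number $\langle X_i,S_l-\Theta_1\rangle$ to $y_i$. That batch then follows (\ref{model}) with $S_l$ in place of $\Theta^\star$. The steps below use only these modified data.

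\medskip
\noindent\textbf{Step 0.} Draw $N\sim\operatorname{Poisson}(n/8)$ and use the first $N$ observations of batch $0$. Let $\Omega$ be the set of observed entries and $\bar y_{jk}$ the average response at $(j,k)\in\Omega$. Put
$$\mu=\frac{n}{8d_1d_2},\qquad p=1-e^{-\mu},\qquad\nu=(1\vee\mu)^{-\beta}.$$
Find a regular and $\Omega$-regular pair $(\cU_0,\cV_0)$ of dimension $rT_0$, and $\widehat S_0\in\cU_0\otimes\cV_0$, such that
$$\big\{(j,k)\in\Omega:\ |\bar y_{jk}-\sqrt{d_1d_2}\,(\widehat S_0)_{jk}|>8\nu/\eta\big\}\quad\text{is thin.}$$

\noindent\textbf{Step $l$, for $1\le l\le L$.} Let $P,Q$ be the orthogonal projections onto $\cU_{l-1},\cV_{l-1}$. With $q=rT_{l-1}$ and $\tau=(n_l/q^2)^{1/\alpha}$, compute on batch $l$
\begin{equation}\label{huber}
\widehat S_l\in\underset{M\in\cU_{l-1}\otimes\cV_{l-1}}{\operatorname{argmin}}\ \sum_i w_i\,\ell_\tau(y_i-\langle X_i,M\rangle),\qquad w_i=1\{\|PX_iQ\|_F^2\le32q^2/\eta^2\}.
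\end{equation}
Then let $(\cU_l,\cV_l)$ minimize $\dist(\widehat S_l,\cU\otimes\cV)$ among regular pairs of dimension $rT_l$.

\medskip
The output is $\widehat S_L$, or zero if a step cannot be carried out. Ties are broken by a fixed measurable rule. When $\lambda$ is unknown, we run the procedure for each vector in a fine net and choose among the outputs with the unused half of the sample. Appendix A.3 specifies this selection and the sequence $(T_l)$.

\begin{theorem}\label{upper}
Suppose that Assumptions \ref{noise} and \ref{signal} and condition (\ref{size}) hold.

(1) There is a randomized estimator $\widehat\Theta$, which uses $\alpha$ and $r$ but not $\lambda$ or $F$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta-C/D$,
$$\|\widehat\Theta-\Theta^\star\|_F\le\frac{\kappa\rho}{\delta},\qquad
\kappa=\begin{cases}(\log n)^{C_\alpha},&\alpha\ne4/3,\\ \exp(C\sqrt{\log n}),&\alpha=4/3.\end{cases}$$

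(2) Suppose in addition that $n\le d_1d_2$ and that, for some $\epsilon\in(0,1)$,
\begin{equation}\label{interior}
(r^2/n)^{\beta\wedge\frac14}\le D^{-\epsilon/4}\sqrt{rD/n}.
\end{equation}
Then there is such an estimator, using also $\epsilon$, for which with the same probability
$$\|\widehat\Theta-\Theta^\star\|_F\le\frac{C_\epsilon}{\delta}\sqrt{\frac{rD}{n}}.$$
For $\alpha\ge4/3$, condition (\ref{interior}) is equivalent to $n\le D^{2-\epsilon}$.
\end{theorem}

\begin{remark}
The exponent $4/3$ can be read off the construction. With $T$ matrices in the sum, the regression (\ref{huber}) has about $r^2T^2$ parameters and error $(r^2T^2/n)^\beta$. The share of one matrix is smaller by a factor $\sqrt T$, which leaves $T^{2\beta-1/2}(r^2/n)^\beta$. This increases with $T$ when $\alpha>4/3$ and decreases when $\alpha<4/3$.
\end{remark}

\subsection{\textbf{Lower bounds}}
The next theorem shows that each term of (\ref{rate}) is necessary, and that the noise must be oblivious.

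\begin{theorem}\label{lower}
Suppose that (\ref{size}) holds and that $U$ and $V$ are independent. Let $\widehat\Theta$ be any estimator, possibly randomized.

(1) There are $F$ and $\lambda$ satisfying Assumptions \ref{noise} and \ref{signal} such that
$$\PP\big(\|\widehat\Theta-\Theta^\star\|_F\ge c_\alpha\rho\big)\ge1/2.$$

(2) If $F$ is allowed to be a function of $\Theta^\star$, the same holds with $(rD/n)^\beta$ in place of $\rho$.
\end{theorem}

\begin{remark}
Part (2) is the usual rare-event argument, as in \cite{DLLO,TLSJ}, and is included for comparison. At fixed rank it matches the rate of Li et al. (2021)\cite{LTZ} up to logarithms. So that rate is the price of noise tailored to the singular vectors. Oblivious noise cannot cancel the signal in this way. It can add decoys that resemble the signal, and these produce the last two terms of $\rho$.
\end{remark}

\begin{remark}
Let $d_1=d_2=d$, let $r$ be fixed, and let $n\asymp d^{\,b}$ with $1<b<2$. For $\alpha\ge4/3$, the optimal rate is $\sqrt{d/n}$ up to constants. For $\alpha<4/3$, the same is true if $b<\alpha/(2-\alpha)$. If $b>\alpha/(2-\alpha)$, the optimal rate is $n^{-\beta}$ up to logarithms, which is polynomially slower. Hence the Gaussian rate holds for all $b\in(1,2)$ if and only if $\alpha\ge4/3$.
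\end{remark}

\section{\textbf{An example}}\label{example}
Li et al. (2021)\cite{LTZ} simulate $\Theta^\star=V_5V_5^T/\sqrt5$, where $V_5$ holds the five leading eigenvectors of a standard Gaussian sample covariance matrix. By rotation invariance, this is the symmetric case of Assumption \ref{signal}. Their noise is symmetric, but Theorem \ref{upper} allows it to be replaced by any array satisfying Assumption \ref{noise}.

For $n\asymp d^{\,b}$ with $b>1$, both their bound and ours have the form $d^{-e+o(1)}$. Their exponent is $\beta(b-1)$, and ours is
$$\min\left\{\frac{b-1}2,\ \ \beta b,\ \ \frac12+\beta(b-2)\right\}.$$
Table \ref{tab} lists some values. By Theorem \ref{lower}, our exponents are optimal in the model with independent $U,V$ and unknown singular values.

\begin{table}[ht]
\centering
\caption{The theoretical error exponent $e$ at fixed rank. Larger is better.}\label{tab}
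\begin{tabular}{|c|cc|cc|cc|}
\hline
&\multicolumn{2}{c|}{$n=d^{3/2}$}&\multicolumn{2}{c|}{$n=d^2$}&\multicolumn{2}{c|}{$n=d^3$}\\
$\alpha$&\cite{LTZ}&Theorem \ref{upper}&\cite{LTZ}&Theorem \ref{upper}&\cite{LTZ}&Theorem \ref{upper}\\
\hline
$11/10$&$1/22$&$3/22$&$1/11$&$2/11$&$2/11$&$3/11$\\
$4/3$&$1/8$&$1/4$&$1/4$&$1/2$&$1/2$&$3/4$\\
$3/2$&$1/6$&$1/4$&$1/3$&$1/2$&$2/3$&$5/6$\\
$2$&$1/4$&$1/4$&$1/2$&$1/2$&$1$&$1$\\
\hline
\end{tabular}
\end{table}

\section{\textbf{Concluding remarks}}\label{conc}
For uniformly random singular vectors and oblivious noise, we have found the optimal rate of matrix completion under an $\alpha$-th moment, up to a factor $n^{o(1)}$. Two questions remain. First, Step 0, the projections onto regular pairs and the search over $\lambda$ are exhaustive, and we do not know whether the rate is attainable in polynomial time. Second, our analysis loses a constant factor at every step and a logarithmic factor in the selection. We do not know whether $\kappa$ can be replaced by a constant outside the range of Theorem \ref{upper}(2).

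\section*{\textbf{Appendix A. Proofs}}
Besides standard concentration inequalities, we use the following results.
\begin{itemize}
\item[(F1)] For an $N\times q$ standard Gaussian matrix, each of the bounds $s_{\max}\le\sqrt N+\sqrt q+x$ and (if $N\ge q$) $s_{\min}\ge\sqrt N-\sqrt q-x$ fails with probability at most $e^{-x^2/2}$. Also $\E s_{\max}\le\sqrt N+\sqrt q$ \cite{DS}.
\item[(F2)] For independent centered $Z_i$, $\E|\sum Z_i|^\alpha\le2\sum\E|Z_i|^\alpha$ \cite{BE}.
\item[(F3)] The expected operator norm of a matrix with i.i.d. centered entries is at most $C$ times the expected largest Euclidean norm of a row or column \cite{Seg}.
\item[(F4)] If $\phi:\R^2\to\R$ is $K$-Lipschitz and $\sigma_i,\sigma_i'$ are independent random signs, then $\E\sup\sum\sigma_i\phi(a_i,b_i)\le\sqrt2K\,\E\sup\sum(\sigma_ia_i+\sigma_i'b_i)$, where both suprema run over the same bounded set of sequences $(a_i,b_i)$ \cite{Mau}.
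\end{itemize}
The constants are chosen in the order $\eta$, $C_1$, $C_2$, $c_0$, $C_0$.

\subsection*{A.1. Three lemmas}

\begin{lemma}\label{random}
There are absolute constants $\eta,C_1$ with the following property. Let $\Omega$ contain each entry independently with probability $p$, where $pm\ge C_1(q+\log D)$. Let $G\in\R^{d_1\times q}$ and $H\in\R^{d_2\times q}$ each be standard Gaussian, with $(G,H)$ independent of $\Omega$. Then, with probability at least $1-C/D$:

(a) The singular values of $G/\sqrt{d_1}$ and $H/\sqrt{d_2}$ lie in $[0.95,1.05]$. Their column spans form a pair that is regular and $\Omega$-regular.

(b) $|\Omega|\le2pd_1d_2$, and the indicator matrix of $\Omega$ satisfies $\|1_\Omega-p\mathbf1\mathbf1^T\|_\op\le\frac\eta2p\sqrt{d_1d_2}$.

(c) With $t=2/(\eta\sqrt{d_1d_2})$, all $A,B$ of rank at most $q$ and Frobenius norm at most $1$ satisfy
$$\big|\langle\psi_t(A),\psi_t(B)\rangle_\Omega-\langle\psi_t(A),\psi_t(B)\rangle\big|\le0.03.$$
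\end{lemma}

\begin{proof}
(a) The first claim follows from (F1). Fix a column, and let $I$ be its set of observed rows and $N=|I|$. With probability $1-Ce^{-cpd_1}$, we have $N/(pd_1)\in[0.9,1.1]$, and the row submatrix $G_I/\sqrt N$ has singular values in $[0.95,1.05]$. Hence $p^{-1}\|x_I\|_2^2/\|x\|_2^2\in[1/2,2]$ for every nonzero $x$ in the span of $G$.

There are at most $(e/2\eta)^{2\eta N}$ subsets $I'\subset I$ of size at most $\eta pd_1\le2\eta N$. Choose $\eta$ so that $2\eta\log(e/2\eta)\le1/640000$, and $C_1$ so that $\sqrt q\le\sqrt N/400$. Apply (F1) with $x=\sqrt N/400$ and a union bound. With probability $1-e^{-cN}$, all these subsets satisfy $\|G_{I'}\|_\op\le3\sqrt N/400$. This gives $p^{-1/2}\|x_{I'}\|_2\le\|x\|_2/100$ on the span of $G$.

A union bound over the columns, followed by summation of the squared inequalities, proves (\ref{reg}) for the span of $G$. The same argument applies to $H$, and to the full set of entries with $p=1$.

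(b) The first claim is Chernoff's inequality. The matrix Bernstein inequality bounds the operator norm by $C(\sqrt{pD\log D}+\log D)$ with probability $1-1/D$. This suffices because $pm\ge C_1\log D$.

(c) Let $Z$ be the supremum in question, and let $\Xi$ be $1_\Omega$ with independent random signs on its entries. The function $\psi_t(a)\psi_t(b)$ is $\sqrt2t$-Lipschitz. The class is invariant under $A\mapsto-A$, and $\langle\Xi,A\rangle\le\sqrt q\|\Xi\|_\op$ on it. Symmetrization, (F4) and (F3) give
$$\E Z\le\frac{8t\sqrt q}{p}\,\E\|\Xi\|_\op\le\frac{Ct\sqrt{qpD}}p\le\frac C\eta\sqrt{\frac q{pm}}\le0.01$$
for large $C_1$. Changing one entry of $1_\Omega$ changes $Z$ by at most $t^2/p$. By the Efron--Stein inequality, $\operatorname{Var}Z\le d_1d_2t^4/p\le C/D$. Chebyshev's inequality finishes the proof.
\end{proof}

The next lemma shows that Step 0 is stable, however large the matrices are. The efficient algorithm of \cite{KLLST} loses a power of the rank, which we cannot afford here.

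\begin{lemma}\label{stable}
Suppose that $\Omega$ satisfies (b) and (c) of Lemma \ref{random}. Let $S\in\cU\otimes\cV$ and $S'\in\cU'\otimes\cV'$, where both pairs have dimension $q$ and are regular and $\Omega$-regular. For any thin sets $J_1,J_2\subset\Omega$,
$$\|S-S'\|_F\le2\|S-S'\|_{\Omega\setminus(J_1\cup J_2)}.$$
\end{lemma}

\begin{proof}
We first show that every $J\subset\Omega$ with $|J|\le\eta^2pd_1d_2/2$ splits into a row-thin set and a column-thin set. If a row has between $1$ and $\eta pd_2$ remaining elements of $J$, move them to the first set. If a column has between $1$ and $\eta pd_1$, move them to the second. Repeat as long as possible. Suppose a nonempty set $J'$ remains, occupying $a$ rows and $b$ columns. Then $|J'|>\eta pd_2a$ and $|J'|>\eta pd_1b$, so (b) gives
$$|J'|\le pab+\frac\eta2p\sqrt{d_1d_2ab}<\frac{|J'|^2}{\eta^2pd_1d_2}+\frac{|J'|}2\le|J'|,$$
a contradiction. The same splitting holds for the full set of entries with $p=1$.

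Normalize $\Delta=S-S'$ to have $\|\Delta\|_F=1$. Let $P'$ project onto $\cU'$, and write
$$\Delta=A+B,\qquad A=P'\Delta,\qquad B=(I-P')S.$$
The columns of $A$ lie in $\cU'$ and the rows of $B$ lie in $\cV$. Both have rank at most $q$. Moreover $\langle A,B\rangle=0$ and $\|A\|_F^2+\|B\|_F^2=1$.

Let $J$ be the set of entries of $\Omega$ where $|A_{jk}|\vee|B_{jk}|>t$. By (\ref{reg}), $|J|\le2p/t^2=\eta^2pd_1d_2/2$. Split it into a column-thin set $J_c$ and a row-thin set $J_r$. Then
$$\big|\langle A,B\rangle_\Omega-\langle\psi_t(A),\psi_t(B)\rangle_\Omega\big|\le\frac1p\sum_J|A_{jk}B_{jk}|\le\|A\|_{J_c}\|B\|_\Omega+\|A\|_\Omega\|B\|_{J_r}\le0.015.$$
The same bound holds on the full set of entries. With (c), we obtain $|\langle A,B\rangle_\Omega|\le0.06$, and so $\|\Delta\|_\Omega^2\ge0.5-0.12=0.38$. Finally, $\|\Delta\|_{J_i}\le(\|A\|_F+\|B\|_F)/100\le\sqrt2/100$ for $i=1,2$. Therefore $\|\Delta\|^2_{\Omega\setminus(J_1\cup J_2)}\ge1/4$.
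\end{proof}

The third lemma is a misspecified version of the adaptive Huber bound of \cite{SZF}. We prove it by the small-ball method of Mendelson (2015)\cite{Men}.

\begin{lemma}\label{regress}
Let $(\cU,\cV)$ be a fixed regular pair of dimension $q$, and put $\cH=\cU\otimes\cV$. Take $N\ge C_2q^2$ observations from (\ref{model}) under Assumption \ref{noise}, with any fixed matrix $S$ in place of $\Theta^\star$. Let $\widehat S$ be the estimator (\ref{huber}) on $\cH$ with $\tau=(N/q^2)^{1/\alpha}$. There is an event $\mathcal A$, determined by $\cH$ and the $X_i$, such that $\PP(\mathcal A)\ge1-e^{-cN}$ and
$$\E\big[\|\widehat S-S\|_F1_{\mathcal A}\big]\le C\big\{\dist(S,\cH)+(q^2/N)^\beta\big\}.$$
\end{lemma}

\begin{proof}
Write $\operatorname{av}$ for an average over coordinates. If $x\in\cU$ and $\operatorname{av}_jx_j^2=1$, at most $\eta d_1$ coordinates exceed $\eta^{-1/2}$ in absolute value. By (\ref{reg}) they contribute at most $10^{-4}$ to $\operatorname{av}_jx_j^2$. Hence $\operatorname{av}_j|x_j|\ge\sqrt{\eta/2}$, and likewise in $\cV$. For $M\in\cH$, the triangle inequality now gives
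$$\operatorname{av}_{j,k}|M_{jk}|\ge\sqrt{\tfrac\eta2}\operatorname{av}_k\big(\operatorname{av}_jM_{jk}^2\big)^{1/2}\ge\sqrt{\tfrac\eta2}\Big(\operatorname{av}_j\big(\operatorname{av}_k|M_{jk}|\big)^2\Big)^{1/2}\ge\tfrac\eta2\big(\operatorname{av}_{j,k}M_{jk}^2\big)^{1/2}.$$
Put $a=\eta/4$. The Paley--Zygmund inequality yields $\PP(|\langle X,M\rangle|\ge a\|M\|_F)\ge a^2$. Since $\E\|PXQ\|_F^2=q^2$, we also have $\PP(w_i=0)\le a^2/2$. Let $\mathcal A$ be the event that
$$\#\{i:w_i=1,\ |\langle X_i,M\rangle|\ge a\|M\|_F\}\ge a^2N/4\qquad\text{for every }M\in\cH.$$
The sets involved have VC dimension at most $Cq^2$. Thus $\PP(\mathcal A)\ge1-e^{-cN}$ for large $C_2$.

Let $e=\dist(S,\cH)$, $h_i=\langle X_i,S-PSQ\rangle$ and $\xi_i=\varepsilon_i+h_i$, so that $\E h_i^2=e^2$. Put $\Delta=\widehat S-PSQ$, $\Delta_i=\langle X_i,\Delta\rangle$, and
$$g=\frac1N\sum_iw_i\psi_\tau(\xi_i)PX_iQ,\qquad u=\frac1N\sum_i|\xi_i|1\{|\xi_i|>\tau/2\}.$$
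We claim that $\|\Delta\|_F\le C(\|g\|_F+u)$ on $\mathcal A$. Compare the losses at $\widehat S$ and $PSQ$, using $\tau|x|-\tau^2/2\le\ell_\tau(x)\le\tau|x|$. This gives
$$\frac{a^3}4\|\Delta\|_F\le\frac1N\sum_iw_i|\Delta_i|\le\frac2N\sum_i|\xi_i|+\frac\tau2\le2u+\frac{3\tau}2.$$
The claim follows if $u\ge a^2\tau/16$. Otherwise $\|\Delta\|_F\le C\tau$, and at most $a^2N/8$ indices have $|\xi_i|>\tau/2$. So at least $a^2N/8$ indices have $w_i=1$, $|\xi_i|\le\tau/2$ and $|\Delta_i|\ge a\|\Delta\|_F$. The first-order condition and the monotonicity of $\psi_\tau$ give
$$\langle g,\Delta\rangle=\frac1N\sum_iw_i\{\psi_\tau(\xi_i)-\psi_\tau(\xi_i-\Delta_i)\}\Delta_i\ge\frac{a^3}8\|\Delta\|_F\min\Big\{a\|\Delta\|_F,\frac\tau2\Big\}\ge c\|\Delta\|_F^2.$$
This proves the claim.

Separating the cases $|\varepsilon_i|\ge|h_i|$ and $|\varepsilon_i|<|h_i|$, we get
$$\E u\le2\E[|\varepsilon_1|1\{|\varepsilon_1|>\tau/4\}]+2e\le C\tau^{1-\alpha}+2e.$$
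Next, $|\E(\psi_\tau(\xi_i)|X_i)|\le\tau^{1-\alpha}+|h_i|$ and $\E\psi_\tau^2(\xi_i)\le2\tau^{2-\alpha}+2e^2$. Also $\|\E[f(X)X]\|_F^2=\E f(X)^2$ for any function $f$. Bounding the mean and the variance of $g$ separately,
$$\E\|g\|_F\le\tau^{1-\alpha}+e+C\sqrt{q^2(\tau^{2-\alpha}+e^2)/N}\le C(\tau^{1-\alpha}+e).$$
Since $\tau^{1-\alpha}=(q^2/N)^\beta$ and $\|\widehat S-S\|_F\le\|\Delta\|_F+e$, the lemma follows.
\end{proof}

\subsection*{A.2. Sharing the error among the copies}
Put
$$\rho_0=\max\Big\{\sqrt{rD/n},\ \sqrt{r/m}\,(d_1d_2/n)^\beta\Big\},\qquad a_l=T_l^{-1/2}\big(r^2T_{l-1}^2/n\big)^\beta.$$
For large $C_0$ we have $T_0\ge2$, so $L\ge1$.

\begin{proposition}\label{known}
Under the conditions of Theorem \ref{upper}(1), run the procedure of Section \ref{est} with the true $\lambda$. There is an event $\cE$ with $\PP(\cE)\ge1-C/D$ such that
$$\E\big[\|\widehat S_L-\Theta^\star\|_F1_\cE\big]\le C^L\Big(\rho_0+\max_{1\le l\le L}a_l\Big).$$
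\end{proposition}

\begin{proof}
On an extended probability space, realize the singular vector matrices of $\Theta_t$ as $G_t(G_t^TG_t)^{-1/2}$ and $H_t(H_t^TH_t)^{-1/2}$ with standard Gaussian $G_t,H_t$. In the symmetric case $H_t=G_t$. The pairs $(G_t,H_t)$ are i.i.d. and independent of the design, the noise and $N$. We have $\Theta_t=G_tK_tH_t^T$, where the $r\times r$ matrix $K_t$ is a function of $(G_t,H_t)$. Put $G=[G_1\cdots G_{T_0}]$ and $H=[H_1\cdots H_{T_0}]$.

\emph{The initial step.} Regard batch $0$ as the beginning of an infinite i.i.d. sequence. The event $N>n_0$ has probability at most $e^{-cn}$. The counts $N_{jk}$ of the entries are independent $\operatorname{Poisson}(\mu)$ variables, and $pm\ge\min\{m,n/D\}/16$. So Lemma \ref{random} applies with $q=rT_0$, for small $c_0$ and large $C_0$.

We have $\E(N_{jk}^{-1}\mid N_{jk}\ge1)\le1\wedge(2/\mu)$. By (F2) and Jensen's inequality, the averaged noise at an observed entry satisfies
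$$\E(|\bar\varepsilon_{jk}|^\alpha\mid N_{jk}\ge1)\le2\{1\wedge(2/\mu)\}^{\alpha-1}\le4\nu^\alpha.$$
Hence the entries belong to $\{(j,k)\in\Omega:|\bar\varepsilon_{jk}|>8\nu/\eta\}$ independently, each with probability at most $\eta p/2$. By Chernoff's inequality, this set is thin with probability $1-C/D$.

Let $\cE_0$ be the event that it is thin, that $N\le n_0$, and that the conclusions of Lemma \ref{random} hold. On $\cE_0$ the matrix $S_0$ is feasible in Step 0. On $\Omega$, outside two thin sets, the entries of $\widehat S_0-S_0$ are at most $16\nu/(\eta\sqrt{d_1d_2})$ in absolute value. Lemma \ref{stable} gives
\begin{equation}\label{start}
\|\widehat S_0-S_0\|_F\le C\nu\le C\sqrt{T_0}\,\rho_0.
\end{equation}
The last inequality uses $rT_0\asymp n/D$ when $n\le d_1d_2$, and $rT_0\asymp m$ otherwise.

\emph{The later steps.} For $0\le l<L$ we have $r^2T_l^2\le4^{-l}c_0^2n$ and $n_{l+1}\ge2^{-l-4}n\ge D/8$. Thus Lemma \ref{regress} applies to Step $l+1$ for small $c_0$, conditionally on $G,H,N$ and the earlier batches. Let $\cE_{l+1}$ be the intersection of $\cE_l$ with the event $\mathcal A$ of that step. Since $L\le\log_2D$, the event $\cE=\cE_L$ has probability at least $1-C/D$. Define
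$$\cH_l=\cU_l\otimes\cV_l,\qquad e_l=T_l^{-1/2}\,\E\big[\|\widehat S_l-S_l\|_F1_{\cE_l}\big].$$
Regularity passes to subspaces. On $\cE_0$, the spans of the first $T_l$ blocks of $G$ and $H$ therefore compete in the definition of $(\cU_l,\cV_l)$. Consequently
\begin{equation}\label{round}
\dist(S_l,\cH_l)\le2\|\widehat S_l-S_l\|_F.
\end{equation}
This also holds for $l=0$, because $\widehat S_0\in\cH_0$.

Let $P,Q$ project onto $\cU_l,\cV_l$, and assign to the $t$-th matrix the error
$$z_t=d_2\|(I-P)G_tK_t\|_F^2+d_1\|K_tH_t^T(I-Q)\|_F^2.$$
For $S=\Theta_1+\dots+\Theta_T$ with $T\le T_0$, we have
$$(I-P)S=\big[(I-P)G_1K_1\ \cdots\ (I-P)G_TK_T\big]\,[H_1\cdots H_T]^T,$$
and there is a similar formula for $S(I-Q)$. Also, $\dist^2(S,\cH_l)$ lies between the maximum and the sum of $\|(I-P)S\|_F^2$ and $\|S(I-Q)\|_F^2$. By Lemma \ref{random}(a), on $\cE_0$,
\begin{equation}\label{share}
\frac13\sum_{t\le T}z_t\le\dist^2(S,\cH_l)\le2\sum_{t\le T}z_t.
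\end{equation}

Now permute the first $T_l$ pairs $(G_t,H_t)$, keeping the design, the noise and $N$ fixed. This preserves the joint law, and it is here that the noise must be oblivious. It also preserves $S_0,\dots,S_l$, and hence the modified batches $0,\dots,l$, the space $\cH_l$ and the event $\cE_l$. It permutes $z_1,\dots,z_{T_l}$. These variables are therefore exchangeable given their sum and $1_{\cE_l}$. By the conditional Jensen inequality,
$$\E\bigg[\Big(\sum_{t\le T_{l+1}}z_t\Big)^{1/2}1_{\cE_l}\bigg]\le\sqrt{\frac{T_{l+1}}{T_l}}\ \E\bigg[\Big(\sum_{t\le T_l}z_t\Big)^{1/2}1_{\cE_l}\bigg].$$
Together with (\ref{round}) and (\ref{share}), this gives $\E[\dist(S_{l+1},\cH_l)1_{\cE_l}]\le5\sqrt{T_{l+1}}\,e_l$. Lemma \ref{regress} then yields
$$e_{l+1}\le C\big(e_l+2^{l\beta}a_{l+1}\big).$$
By (\ref{start}), $e_0\le C\rho_0$. Iterating proves the proposition, since $T_L=1$ and $S_L=\Theta^\star$.
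\end{proof}

\subsection*{A.3. Proof of Theorem \ref{upper}}
\emph{Unknown singular values.} Replace $y_i$ by $(y_i+g_i)/2$ with independent standard normal $g_i$, and double the final estimate. This preserves both assumptions. We may thus suppose that the noise has an independent $N(0,1/4)$ summand.

Take an $n^{-2}$-net of the unit ball of $\R^r$ with $K\le(3n^2)^r$ points. Move $\lambda$ to the nearest net point. This changes $\Theta^\star$ by at most $n^{-2}$. The two laws of $(U,V)$ and the data have Kullback--Leibler divergence at most $2n^{-3}$, so their total variation distance is at most $1/D$. Both changes are absorbed in the claimed bounds, and we may suppose that $\lambda$ is in the net.

Run the procedure for every net point, obtaining $M_1,\dots,M_K$. Let $\mathcal D$ be the set of normalized nonzero differences $(M_a-M_b)/\|M_a-M_b\|_F$. Divide the unused half of the sample into $\lceil Cr\log n\rceil$ blocks of common size $h\asymp n/(r\log n)$. This is possible because (\ref{size}) gives $n\ge C_0^2r^2$. For $A\in\mathcal D$, let $\widehat\theta(A)$ be the median of the block averages of $y_i\langle X_i,A\rangle$. Choose as $\widehat\Theta$ a candidate $M_a$ that minimizes
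$$\max_{A\in\mathcal D}|\widehat\theta(A)-\langle M_a,A\rangle|.$$
(If all candidates coincide, there is nothing to choose.)

With probability $1-C/D$, all entries of $\sqrt{d_1}U$ and $\sqrt{d_2}V$ are bounded by $C\sqrt{\log D}$. Then $|\langle X,\Theta^\star\rangle|\le R:=C\sqrt r\log D$. Condition on such a $\Theta^\star$ and on the candidates. The variable $\langle X,\Theta^\star\rangle\langle X,A\rangle$ has mean $\langle\Theta^\star,A\rangle$ and variance at most $R^2$. The variable $\varepsilon\langle X,A\rangle$ is centered with $\alpha$-th absolute moment at most $1$. By (F2), each block average has mean absolute error at most $Rh^{-1/2}+2h^{-\beta}$. Markov's and Hoeffding's inequalities and a union bound show that, with probability $1-1/D$,
$$\max_{A\in\mathcal D}|\widehat\theta(A)-\langle\Theta^\star,A\rangle|\le4Rh^{-1/2}+8h^{-\beta}\le\zeta:=C(\log n)^{3/2}(r^2/n)^\beta.$$
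On this event, the criterion at any $M_b$ is at most $\|M_b-\Theta^\star\|_F+\zeta$. Testing in the direction $\widehat\Theta-M_b$ gives $\|\widehat\Theta-M_b\|_F\le2(\|M_b-\Theta^\star\|_F+\zeta)$. Take for $M_b$ the candidate built from the true $\lambda$. By Proposition \ref{known} and Markov's inequality, with probability at least $1-\delta-C/D$,
\begin{equation}\label{general}
\|\widehat\Theta-\Theta^\star\|_F\le\delta^{-1}C^L\Big(\rho_0+\max_la_l\Big)+2\zeta.
\end{equation}

\emph{Part (1).} Write $T_l=2^{u_l}$ and $\gamma=4\beta$. Then $1\le u_0\le\log_2(m/r)$ and
$$a_l=(r^2/n)^\beta\,2^{(\gamma u_{l-1}-u_l)/2}.$$
In each of the following cases we stop when $u_l=0$.
\begin{itemize}
\item If $\alpha<4/3$, then $\gamma<1$. Take $u_l=\lfloor\gamma u_{l-1}\rfloor$. Then $L\le C_\alpha\log(2+u_0)$ and $a_l\le\sqrt2\,(r^2/n)^\beta$.
\item If $\alpha>4/3$, then $\gamma>1$. Take $u_0-u_l=\min\{u_0,\lfloor\gamma(u_0-u_{l-1})\rfloor+1\}$. Again $L\le C_\alpha\log(2+u_0)$. Since $\gamma u_{l-1}-u_l\le(\gamma-1)u_0+1$,
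$$a_l\le\sqrt2\,(r^2/n)^\beta(m/r)^{2\beta-1/2}=\sqrt{2r/m}\,(m^2/n)^\beta\le\sqrt2\,\rho.$$
\item If $\alpha=4/3$, take $u_l=(u_{l-1}-\lceil\sqrt{u_0}\,\rceil)_+$. Then $L\le\sqrt{u_0}+1$ and $a_l\le2^{(\sqrt{u_0}+1)/2}\rho$.
\end{itemize}
Substituting in (\ref{general}) proves part (1).

\emph{Part (2).} Take $u_l=(u_{l-1}-\lceil\frac\epsilon2\log_2D\rceil)_+$, so that $L\le2/\epsilon+1$. Put $\beta'=\beta\wedge\frac14$. Since $r^2T_{l-1}^2\le n$, condition (\ref{interior}) gives
$$a_l\le T_l^{-1/2}\big(r^2T_{l-1}^2/n\big)^{\beta'}\le(T_{l-1}/T_l)^{1/2}(r^2/n)^{\beta'}\le\sqrt{2rD/n}.$$
As $n\le d_1d_2$, we also have $\rho_0=\sqrt{rD/n}$ and $\zeta\le C(\log D)^{3/2}D^{-\epsilon/4}\sqrt{rD/n}$. Now (\ref{general}) proves part (2). \qed

\subsection*{A.4. Proof of Theorem \ref{lower}}
We first construct centered noise that imitates a shift by $b$.

\begin{lemma}\label{mask}
For every $\pi\in(0,1]$ there are laws $\{Q_b\}_{b\in\R}$ with the following properties. If $\zeta\sim Q_b$, then $\E(b+\zeta)=0$ and $\|b+\zeta\|_{L^\alpha}\le6$. For all $b,b'$,
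$$\KL(Q_b\|Q_{b'})\le\pi^{1-2\beta}(b-b')^2\left(1+\frac{2(|b|\vee|b'|)}{\pi^\beta}\right)^{2/\beta}.$$
\end{lemma}

\begin{proof}
For $l\ge0$, put $\pi_l=1\wedge(4^{l/\beta}\pi)$ and $v_l=2^{-l}\pi_l^\beta$. Let $h_0=\psi_{\pi^\beta}$ and $h_l=\psi_{2^l\pi^\beta}-\psi_{2^{l-1}\pi^\beta}$ for $l\ge1$. These functions are nondecreasing, $|h_l|\le2^l\pi^\beta$, and $\sum_lh_l(b)=b$. With independent $\xi_l\sim\operatorname{Bernoulli}(\pi_l)$ and $g_l\sim N(0,1)$, let $Q_b$ be the law of
$$\zeta=\sum_{l\ge0}\frac{\xi_l}{\pi_l}\{v_lg_l-h_l(b)\}.$$
Then $b+\zeta$ is the sum of the centered variables $h_l(b)(1-\xi_l/\pi_l)+v_lg_l\xi_l/\pi_l$. If $\pi_l=1$, the first summand vanishes. If $\pi_l<1$, then $|h_l|\le v_l$. Since $\|\xi_l/\pi_l\|_{L^\alpha}=\pi_l^{-\beta}$, the $l$-th variable has $L^\alpha$ norm at most $3\cdot2^{-l}$ in both cases. This proves convergence and the first two claims.

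By data processing, the divergence is at most the sum of the divergences of the independent pairs $(\xi_l,\xi_l\{v_lg_l-h_l(\cdot)\})$. This sum is
$$\sum_l\frac{\pi_l}{2v_l^2}\{h_l(b)-h_l(b')\}^2\le\pi^{1-2\beta}\sum_l(2^l)^{2/\beta}\{h_l(b)-h_l(b')\}^2.$$
Only indices with $2^l\le1+2(|b|\vee|b'|)/\pi^\beta$ contribute. By monotonicity, $\sum_l|h_l(b)-h_l(b')|=|b-b'|$. The bound follows.
\end{proof}

We now prove the theorem. Assume $d_1=D$, transposing if necessary. By rescaling, we may allow $\|\lambda\|_2\le6$ and noise of $L^\alpha$ norm at most $6$. Write $F^b$ for the law of $b+\zeta$ with $\zeta\sim Q_b$. For a number $s\le1$ chosen below, use the prior
$$\Theta=\frac{s\,GH^T}{\sqrt{rd_1d_2}},\qquad\theta_{jk}=\sqrt{d_1d_2}\,\Theta_{jk},$$
where $G\in\R^{d_1\times r}$ and $H\in\R^{d_2\times r}$ are independent standard Gaussian matrices. Then $\E\|\Theta\|_F^2=s^2$, and each moment of $\theta_{jk}/s$ is bounded uniformly in $r$.

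By orthogonal invariance, the law of $\Theta$ given its singular values has the form in Assumption \ref{signal}. Moreover $\PP(\|\Theta\|_F>6)\le1/36$. For part (1) it is therefore enough to find, for each term $s$ of $\rho$, a random $F$ independent of $\Theta$ such that
\begin{equation}\label{goal}
\PP\big(\|\widehat\Theta-\Theta\|_F\ge c_\alpha s\big)\ge0.8.
\end{equation}
Conditioning on the singular values and on $F$ then produces the required deterministic pair. The third term needs attention only when $n\ge d_1d_2$.

\emph{A form of Fano's inequality.} Let $W$ be an auxiliary variable, and let $\PP$ be the joint law of $\Theta$, $W$ and the data. Let $\mathbb Q$ give $(\Theta,W)$ the same law but make the data independent of $\Theta$ given $W$. Suppose that, for some $K\ge1$:
\begin{itemize}
\item[(i)] $\KL(\PP\|\mathbb Q)\le C_\alpha K$.
\item[(ii)] On an event $\mathcal G\in\sigma(W)$ of probability at least $0.9$, for all $x>0$, every ball of radius $xs$ contains $\Theta$ with probability at most $(Cx)^K$ given $W$.
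\end{itemize}
The event $A=\mathcal G\cap\{\|\widehat\Theta-\Theta\|_F\le xs\}$ then has $\mathbb Q(A)\le(Cx)^K$. By data processing,
$$\PP(A)\le\frac{\KL(\PP\|\mathbb Q)+\log2}{\log(1/\mathbb Q(A))}\le0.1$$
for a small enough $x=c_\alpha$. So (i) and (ii) imply (\ref{goal}).

A ball of radius $x\sqrt K$ in $\R^K$ has standard Gaussian measure at most $(Cx)^K$. Hence (ii) holds with
\begin{equation}\label{choice}
W=H,\qquad K=rD,\qquad\mathcal G=\{s_{\min}(H)\ge\sqrt{d_2}/2\},
\end{equation}
because on $\mathcal G$ the map $G\mapsto\Theta$ multiplies distances by at least $s/(2\sqrt{rD})$.

\emph{The first term.} Take $s=\sqrt{rD/n}$ and standard normal noise, and use (\ref{choice}). Under $\mathbb Q$, let the responses be pure noise. Then $\KL(\PP\|\mathbb Q)=ns^2/2=rD/2$.

\emph{The third term.} Take $\pi=d_1d_2/n\le1$ and $s=\pi^\beta\sqrt{r/m}$, and use (\ref{choice}). Draw $b_{jk}\sim N(0,\pi^{2\beta})$ independently of each other and of $(G,H)$, and put $F_{jk}=F^{b_{jk}}$. Add all the numbers $Z_{jk}=\theta_{jk}+b_{jk}$ to the data. Given $\Theta$ and $Z$, a response $y$ at $(j,k)$ satisfies $y-Z_{jk}\sim Q_{b_{jk}}$.

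Under $\mathbb Q$, let the $Z_{jk}$ be independent $N(0,\pi^{2\beta})$ variables, and let $y-Z_{jk}\sim Q_{Z_{jk}}$. Since $s\le\pi^\beta$, the chain rule and Lemma \ref{mask} give
$$\KL(\PP\|\mathbb Q)=\frac{d_1d_2s^2}{2\pi^{2\beta}}+n\,\E\KL(Q_{b_{11}}\|Q_{b_{11}+\theta_{11}})\le\frac{rD}2+C_\alpha n\pi^{1-2\beta}s^2\le C_\alpha rD.$$

\emph{The second term.} Take $\pi=r^2/n$ and $s=\pi^\beta$. Let $\bar G\in\R^{d_1\times2r}$ and $\bar H\in\R^{d_2\times2r}$ be standard Gaussian, and let $\Pi$ be a uniformly random orthogonal projection of rank $r$ in $\R^{2r}$, all independent. Set
$$\Theta=\frac{s\,\bar G\Pi\bar H^T}{\sqrt{rd_1d_2}},\qquad B=\frac{s\,\bar G(I-\Pi)\bar H^T}{\sqrt{rd_1d_2}}.$$
By rotation invariance, $\Theta$ and $B$ are independent draws from our prior. Put $b_{jk}=\sqrt{d_1d_2}B_{jk}$ and $F_{jk}=F^{b_{jk}}$, so that $F$ is independent of $\Theta$.

Let $W=(\bar G,\bar H)$, which determines $\Theta+B$. A response at $(j,k)$ satisfies $y-\langle X,\Theta+B\rangle\sim Q_{b_{jk}}$. Under $\mathbb Q$, replace this law by $Q_0$. Lemma \ref{mask} gives $\KL(\PP\|\mathbb Q)\le C_\alpha n\pi=C_\alpha r^2$, which is (i) with $K=r^2$.

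For (ii), let $\mathcal G$ be the event that $s_{\min}(\bar G)\ge\sqrt{d_1}/2$ and $s_{\min}(\bar H)\ge\sqrt{d_2}/2$. On $\mathcal G$, the map $\Pi\mapsto\Theta$ multiplies distances by at least $s/(4\sqrt r)$. The preimage of a ball of radius $xs$ thus lies within $8x\sqrt r$ of some projection $\Pi_0$ of rank $r$. Realize $\Pi$ as the projection onto the span of a standard Gaussian $\Gamma\in\R^{2r\times r}$. The event $\|\Gamma\|_\op\le5\sqrt r$ is independent of $\Pi$ and has probability at least $1/2$. Also, $(\Pi-\Pi_0)\Gamma=(I-\Pi_0)\Gamma$ is standard Gaussian in a space of dimension $r^2$. Therefore
$$\PP\big(\|\Pi-\Pi_0\|_F\le8x\sqrt r\big)\le2\,\PP\big(\|(I-\Pi_0)\Gamma\|_F\le40xr\big)\le(Cx)^{r^2}.$$
This proves (ii) and completes part (1).

\emph{Part (2).} Take $\pi=rD/n$, $s=\pi^\beta$ and $F_{jk}=F^{-\theta_{jk}}$, and use (\ref{choice}). A response at $(j,k)$ has law $Q_{-\theta_{jk}}$. Under $\mathbb Q$, replace it by $Q_0$. Then $\KL(\PP\|\mathbb Q)\le C_\alpha n\pi=C_\alpha rD$, so (\ref{goal}) holds. Conditioning on the singular values finishes the proof. \qed

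\end{document}
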